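\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\ $\blacksquare$}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\sc #1.} }{\qed\par\medskip}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\XX{\mathbb{X}}
\def\EE{\mathbb{E}}
\def\C{\mathcal{C}}
\def\V{\mathcal{V}}
\def\T{\mathcal{T}}
\def\dd{\mathsf{d}}
\def\rr{\mathsf{r}}
\def\ls{\lesssim}
\def\gs{\gtrsim}

\title{A Sharp Threshold for Least Squares Approximation by Localized Kernels with Random Centers on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

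\begin{abstract}
Mason, Mhaskar, and Guo (arXiv:2110.01670) studied least squares approximation by localized Hermite kernels centered at the data. They gave a heuristic for choosing the kernel parameter $N$, and proposed applying the kernel to the geodesic distance of a known ambient manifold. We determine how large $N$ can be in that setting. The centers are $M$ independent samples from a continuous positive density $f_0$ on a smooth closed submanifold of dimension $q\ge2$, the filter defining the kernel is positive on $[0,1)$, and $M/N^q\to\alpha$. Let $\lambda^*=(2\pi)^{-q/2}/\Gamma(q/2+1)$.

The following hold with overwhelming probability. On a compact set where $\alpha f_0>\lambda^*$, functions of any H\"older smoothness $\gamma$ are approximated uniformly to the order $M^{-\gamma/q}$, with polynomially bounded coefficients and no logarithmic loss. On an open set where $\sup\alpha f_0<\lambda^*$, every combination with polynomially bounded coefficients misses a fixed fraction of the $L^2$ norm of a given target. If this set is the whole manifold, the same is true for arbitrary coefficients. The main tool is a bound, subexponential in the degree, for sampling and interpolation of multivariate trigonometric polynomials at uniformly random points, at any density above, respectively below, the Nyquist density.
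\end{abstract}

\section{Introduction}\label{sec:intro}

Gesture recognition by radar is one of many applications in which labeled examples are expensive, so that a model must be built from a modest sample. Kernel methods are well suited to such problems. Their performance depends on a scale parameter, which is usually chosen by trial. In this paper we locate, for one family of kernels, the exact scale at which approximation breaks down.

We are given values $f(y_j)$ of an unknown function at the points of a set $\C=\{y_1,\dots,y_M\}$, drawn at random from an unknown $q$-dimensional manifold $\XX$. For submanifolds of a Euclidean space, Mhaskar \cite{mhaskar} constructed a kernel $\widetilde\Phi_{N,q}$, localized at the scale $1/N$, that approximates $f$ without any estimate of the manifold. His formula is an average over the sample, and it requires many more than $N^q$ points.

With small samples in mind, Mason, Mhaskar, and Guo \cite{mmg} turned to least squares approximation from the space
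\begin{equation}\label{eq:space}
\V(\C)=\mathsf{span}\{\widetilde\Phi_{N,q}(\rho(\circ,y_j))\}_{j=1}^M .
\end{equation}
They suggested taking for $\rho$ the geodesic distance of a known manifold containing $\XX$, such as a Grassmann manifold, and left the corresponding approximation theory open. Their theorems apply when $N$ exceeds a multiple of the reciprocal of the minimal separation of $\C$. The approximation then consists of isolated spikes at the data. A small $N$, on the other hand, limits the resolution. One would therefore like to know the largest $N$ that a sample of size $M$ can support.

Suppose that $\XX$ is smooth and closed, $q\ge2$, the sample is uniform, and the filter in the kernel is positive on $[0,1)$. We prove that the answer is
\begin{equation}\label{eq:nstar}
N^*=\sqrt{2\pi}\left(\frac{\Gamma(q/2+1)\,M}{\mathrm{vol}(\XX)}\right)^{1/q}.
\end{equation}
Let $N=\vartheta N^*$ with $\vartheta$ fixed and $M\to\infty$. If $\vartheta<1$, then with overwhelming probability the $L^2$ distance to $\V(\C)$ from a function of smoothness $\gamma$ is $O(M^{-\gamma/q})$. This is the best order for any space of dimension $M$. If $\vartheta>1$, the distance stays bounded away from zero for each nonzero target, even a constant one.

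Our contributions, under the same assumptions on $\XX$ and the filter, are the following.
\begin{itemize}
\item We prove the threshold \eqref{eq:nstar} for the geodesic distance of any ambient Riemannian manifold.
\item For a continuous positive sampling density and polynomially bounded coefficients, we show that the threshold is local. One level set of the density separates the region of optimal approximation from the region where approximation fails.
\item When the whole manifold is above the threshold, we show that empirical risk minimization on noiseless labels, with a polynomial bound on the coefficients, has error $O(M^{-\gamma/q+\epsilon})$ for every $\epsilon>0$.
\item We prove bounds of the form $e^{\epsilon L}$ for sampling and interpolation of trigonometric polynomials of degree $O(L)$ at Poisson points, on the respective sides of the Nyquist density and arbitrarily close to it.
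\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} describes the kernel and our tools. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Related Works}\label{sec:related}

The averaging formula of \cite{mhaskar}, and its spherical version by Mhaskar and O'Dowd \cite{odowd}, use $N^{q+2\gamma}$ samples, up to logarithms, to reach the accuracy $N^{-\gamma}$ for $\gamma<2$. Higher orders for integral operators with signed radial kernels on Euclidean submanifolds are obtained by Divol \cite{divol} and by Lei, Shi, and Yuan \cite{lei}. Proposition~\ref{prop:jackson} below is a result of that kind, and serves only as a tool. Wenzel and Santin \cite{wenzel} study the choice of the shape parameter through direct and inverse theorems for Sobolev kernels.

A standard way to replace an integral operator by a sum is a quadrature formula, as in Filbir and Mhaskar \cite{filbir}. This calls for a point in every ball of radius $c/N$, and hence for $M\gs N^q\log N$ random points. The same logarithm occurs in the stability theory of least squares of Cohen, Davenport, and Leviatan \cite{cdl}. Krieg and Sonnleitner \cite{krieg} show that suitable algorithms avoid it in certain integral norms. None of these results identifies a critical constant for the space \eqref{eq:space}.

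Our constant is the density in Landau's necessary conditions for stable sampling and interpolation \cite{landau}, which were extended to compact manifolds by Ortega-Cerd\`a and Pridhnani \cite{ortega}. These conditions are not sufficient in several variables. Moreover, a Poisson process has arbitrarily large holes and arbitrarily tight clusters, so it is stable for neither purpose at any intensity; for sampling, see Bass and Gr\"ochenig \cite{bass}. We show that a weaker form of stability holds right up to Landau's density, and that it suffices for approximation. The comparison of traces in Lemma~\ref{lem:dichotomy} follows the idea of \cite{landau}; see also Nitzan and Olevskii \cite{nitzan}.

Random systems of exponentials in one variable are studied by Seip and Ulanovskii \cite{seip}, and their completeness for determinantal processes by Ghosh \cite{ghosh}. Spectra of random Vandermonde matrices are studied by Ryan and Debbah \cite{ryan} and by Tucci and Whiting \cite{tucci}. In one variable, Lagrange polynomials have a product formula. No such formula reaches the critical density in several variables, and we are not aware of an earlier bound like Theorem~\ref{theo:torus}.

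\section{Technical Background}\label{sec:background}

Section~\ref{sec:kernel} introduces the manifold and the kernel. Section~\ref{sec:trig} describes the flat model to which we will reduce the problem.

\subsection{Localized Kernels on Manifolds}\label{sec:kernel}

Let $\mathbb{Y}$ be a smooth connected Riemannian manifold with geodesic distance $\rho$. Let $\XX\subseteq\mathbb{Y}$ be a compact, embedded, $C^\infty$ submanifold without boundary, of dimension $q\ge2$. Its volume measure $\mu^*$ is not normalized, and $\|\circ\|_p$ is the norm of $L^p(\mu^*)$. For $\gamma>0$, the class $C^\gamma$ consists of the functions whose derivatives of order $m=\lceil\gamma\rceil-1$ are H\"older continuous with exponent $\gamma-m$.

Fix a $C^\infty$ filter $H:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. We also assume throughout that $H>0$ on $[0,1)$. By Mehler's formula, the sums of Hermite functions $\mathcal{P}_{m,q}$ in \cite[Section~3.1]{mmg} have the generating function
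\begin{equation}\label{eq:mehler}
\sum_{m=0}^\infty w^m\mathcal{P}_{m,q}(t)=(\pi(1-w))^{-q/2}\exp\left(-\frac{1+w}{1-w}\,\frac{t^2}{2}\right),\qquad |w|<1,
\end{equation}
which may be taken as their definition. We write
$$
\widetilde\Phi_{N,q}(t)=\sum_{m\ge0}H\left(\frac{\sqrt{2m}}{N}\right)\mathcal{P}_{m,q}(t),\qquad
\Phi_N(x,y)=\widetilde\Phi_{N,q}(\rho(x,y)),\qquad
\sigma_N(f)(x)=\int_\XX\Phi_N(x,y)f(y)\,d\mu^*(y).
$$

\noindent\textbf{Constant convention.}
\textit{The letters $c,C$ denote positive constants, which may change from one occurrence to the next. They may depend on the manifolds, the filter, the sampling density, and fixed exponents, but never on $N$, on the length $L$ introduced below, or on the sample. We write $A\ls B$ or $B\gs A$ for $A\le CB$. The parameters $N$ and $L$ are always assumed sufficiently large.}\\

Our Fourier transform is $\hat g(\xi)=\int g(z)e^{-i\xi\cdot z}dz$, and the spectrum of $g$ is the support of $\hat g$. The next two propositions are proved in Section~\ref{sec:proofs}.

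\begin{prop}\label{prop:symbol}
Let $\phi_N(z)=N^{-q}\widetilde\Phi_{N,q}(|z|/N)$, $z\in\RR^q$. In the Schwartz space, $\hat\phi_N$ has an asymptotic expansion $\sum_{j\ge0}N^{-2j}b_j$. Here $b_0(\xi)=H(|\xi|/\sqrt2)$, and each $b_j$ with $j\ge1$ is supported in $\{1/\sqrt2\le|\xi|\le\sqrt2\}$.
\end{prop}

In particular, $\Phi_N$ has Lipschitz constant $\ls N^{q+1}$, and for every $S>0$,
\begin{equation}\label{eq:loc}
|\Phi_N(x,y)|\ls N^q(1+N\rho(x,y))^{-S}.
\end{equation}

\begin{prop}\label{prop:jackson}
For every $\gamma>0$ and $f\in C^\gamma$, we have $\|f-\sigma_N(f)\|_\infty\ls N^{-\gamma}\|f\|_{C^\gamma}$.
\end{prop}

\noindent\textbf{Motivation 1:} \textit{A continuum of centers thus gives every order of approximation. The question is how many random centers can do the same work.}

\subsection{Trigonometric Polynomials and Poisson Samples}\label{sec:trig}

Let $\Omega$ denote an open ball or annulus in $\RR^q$ centered at $0$, and let $\Omega_r=\{\xi:|\xi|<r\}$. The Nyquist density of $\Omega$ is $\dd(\Omega)=(2\pi)^{-q}|\Omega|$. We identify $Q_L=[-L/2,L/2)^q$ with the torus $\RR^q/L\ZZ^q$, write $e_\xi(u)=e^{i\xi\cdot u}$, and define the complex space
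$$
\T_L(\Omega)=\mathsf{span}\{e_\xi:\xi\in\Omega\cap(2\pi/L)\ZZ^q\}.
$$
Norms of its elements refer to Lebesgue measure on $Q_L$. Its dimension is $(\dd(\Omega)+o(1))L^q$, so that $\|g\|_\infty\ls\|g\|_2$ for $g\in\T_L(\Omega)$.

We need two Remez inequalities. Let $T$ be a univariate trigonometric polynomial of degree $d$ with $|T|\le1$ on a subset $E$ of a period. If the complement of $E$ has relative measure at most $s\le1/4$, then $\|T\|_\infty\le e^{Cds}$ \cite[Section~5.1]{borwein}. If $E$ has relative measure at least $s$, then $\|T\|_\infty\le(C/s)^{2d}$ \cite{nazarov}. Consequently, for $g$ of degree at most $d$ in each variable on $Q_L$,
\begin{align}
\|g\|_\infty&\le \exp(Cds^{1/q})\sup_E|g|, && \text{if } |E|\ge(1-s)L^q,\ s\le4^{-q},\label{eq:remez1}\\
\|g\|_\infty&\le (C/s)^{2qd}\sup_E|g|, && \text{if } |E|\ge sL^q.\label{eq:remez2}
\end{align}
Both follow by induction on $q$, using the lines parallel to one axis. For \eqref{eq:remez1}, the complement of $E$ has relative measure at most $s^{1/q}$ on all but a fraction $s^{1-1/q}$ of these lines. For \eqref{eq:remez2}, $E$ has relative measure at least $s/2$ on a fraction at least $s/2$ of them.

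Let $\Lambda$ be a Poisson process of constant intensity $\lambda>0$ on $\RR^q$, and let $\Lambda_L=\Lambda\cap Q_L$. We use two standard facts \cite{last}. Translation invariant events have probability $0$ or $1$, and for measurable $F\ge0$ we have the Mecke formula
\begin{equation}\label{eq:mecke}
\EE\sum_{y\in\Lambda_L}F(y,\Lambda_L\setminus\{y\})=\lambda\int_{Q_L}\EE F(y,\Lambda_L)\,dy .
\end{equation}

\noindent\textbf{Motivation 2:} \textit{Magnified $N$ times, the sample resembles a Poisson process, and the kernel resembles a function with spectrum in $\overline{\Omega_{\sqrt2}}$. On a curved manifold the kernel is only approximately band limited. A count of dimensions is therefore not enough, and we need bounds on the coefficients strong enough to absorb the errors.}

\section{Theoretical Results}\label{sec:main}

Let $d\tau=f_0\,d\mu^*$ be a probability measure, with $f_0$ continuous and positive on $\XX$. The points of $\C$ are independent samples from $\tau$. We let $N\to\infty$ and assume that
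\begin{equation}\label{eq:regime}
M/N^q\to\alpha\in(0,\infty).
\end{equation}
The critical density is
$$
\lambda^*=\dd(\Omega_{\sqrt2})=\frac{1}{(2\pi)^{q/2}\,\Gamma(q/2+1)} .
$$

\begin{definition}
For $B>0$, let
$$
\V_B(\C)=\Big\{\sum_{j=1}^Ma_j\Phi_N(\circ,y_j):\ a_j\in\RR,\ \sum_{j=1}^M|a_j|\le N^B\Big\}.
$$
A statement holds \textbf{with overwhelming probability} if the probability that it fails is $O(N^{-S})$ for every $S>0$.
\end{definition}

Our first theorem concerns the region above the critical density.

\begin{theorem}\label{theo:above}
Let $K\subseteq\XX$ be compact, with $\alpha f_0>\lambda^*$ on $K$. Let $\gamma,B,\epsilon>0$. With overwhelming probability, the following hold for all real $f$ with $\|f\|_{C^\gamma}\le1$.\\
{\rm(a)} There is $P\in\V_B(\C)$ such that
\begin{equation}\label{eq:rate}
\max_{x\in K}|f(x)-P(x)|\ls N^{-\gamma}\ls M^{-\gamma/q}.
\end{equation}
{\rm(b)} Suppose that $K=\XX$ and $1\le p\le\infty$. If $P_E$ minimizes the $\ell^p$ norm of $(f(y_j)-P(y_j))_{j=1}^M$ over $P\in\V_B(\C)$, then
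\begin{equation}\label{eq:erm}
\|f-P_E\|_p\ls N^{\epsilon-\gamma},\qquad \|f-P_E\|_\infty\ls N^{q/p+\epsilon-\gamma}.
\end{equation}
\end{theorem}

\begin{rem}{\rm
The order $M^{-\gamma/q}$ is that of the Kolmogorov widths of the unit ball of $C^\gamma$. The sample has holes of radius comparable to $(\log M/M)^{1/q}$, which is much larger than $1/N$. The estimate \eqref{eq:rate} holds inside these holes as well.\qed}
\end{rem}

Below the critical density, there is no convergence at all.

\begin{theorem}\label{theo:below}
Let $0<\lambda_0<\lambda^*$. There is $c_*>0$, depending only on $q$, $H$, and $\lambda_0$, with the following property. Let $U\subseteq\XX$ be open, with $\alpha f_0\le\lambda_0$ on $U$, and fix a real $f\in L^2(\tau)$.\\
{\rm(a)} For each $B>0$, with overwhelming probability, every $P\in\V_B(\C)$ satisfies
\begin{equation}\label{eq:lower}
\int_U|f-P|^2d\tau\ge c_*\int_U|f|^2d\tau .
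\end{equation}
{\rm(b)} If $U=\XX$, then with overwhelming probability \eqref{eq:lower} holds for every $P\in\V(\C)$.
\end{theorem}

As in \cite{mmg}, let $P_T(f)$ minimize $\int|f-P|^2d\tau$ over all of $\V(\C)$. For uniform sampling and $N=\vartheta N^*$, we have $\alpha f_0=\vartheta^{-q}\lambda^*$. The two theorems therefore give the following.

\begin{cor}\label{cor:uniform}
Let $\tau$ be uniform on $\XX$, and let $N=\vartheta N^*$, with $N^*$ as in \eqref{eq:nstar} and $\vartheta>0$ fixed. As $M\to\infty$, each of the following holds with overwhelming probability.\\
{\rm(a)} If $\vartheta<1$ and $f\in C^\gamma$, then $\|f-P_T(f)\|_2\ls M^{-\gamma/q}\|f\|_{C^\gamma}$.\\
{\rm(b)} If $\vartheta>1$ and $f\in L^2(\tau)$ is fixed, then $\|f-P_T(f)\|_2\ge c(q,H,\vartheta)\|f\|_2$.
\end{cor}

\begin{rem}{\rm
Deleting centers shrinks $\V(\C)$ and $\V_B(\C)$. Hence Theorem~\ref{theo:above}(a) needs only $\liminf M/N^q\ge\alpha$, and Theorem~\ref{theo:below} only $\limsup M/N^q\le\alpha$. The minimal separation of a random sample is typically of order $M^{-2/q}$, so the values of $N$ treated in \cite{mmg} lie far beyond $N^*$. Theorem~\ref{theo:below}(b) applies to every algorithm whose output lies in $\V(\C)$, including interpolation.\qed}
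\end{rem}

\begin{rem}{\rm
Our local statement, Theorem~\ref{theo:below}(a), restricts the coefficients for a reason. With a polynomial kernel on a round sphere, sufficiently many generic centers in one small cap already span the whole polynomial space. Very large coefficients can thus carry information from a dense region to a sparse one.\qed}
\end{rem}

The principal ingredient in both theorems is the following result on the flat model.

\begin{theorem}\label{theo:torus}
Let $q\ge2$ and $r,\lambda,\epsilon>0$. There is $c>0$ such that the following hold for large $L$.\\
{\rm(a)} If $\lambda>\dd(\Omega_r)$, then with probability at least $1-e^{-cL^q}$,
$$
\|g\|_\infty\le e^{\epsilon L}\max_{y\in\Lambda_L}|g(y)|\qquad\text{for all }g\in\T_L(\Omega_r).
$$
{\rm(b)} If $\lambda<\dd(\Omega_r)$, then with probability at least $1-e^{-cL}$, each $y\in\Lambda_L$ has a Lagrange polynomial $g\in\T_L(\Omega_r)$, that is, $g(y)=1$ and $g=0$ on $\Lambda_L\setminus\{y\}$, with $\|g\|_\infty\le e^{\epsilon L}$.
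\end{theorem}

\section{Proofs}\label{sec:proofs}

We first treat the flat model, and then transfer the results to $\XX$. Let $R:\T_L(\Omega)\to\ell^2(\Lambda_L)$ be the restriction operator, and let $n_L(\Omega,\kappa)$ be the number of its singular values that are at least $\kappa$. The norm of $\ell^2$ is written $|\circ|$. Our first goal is to show that the proportion of small singular values is small.

\begin{theorem}\label{theo:rank}
Let $\lambda\ne\dd(\Omega)$ and $\delta>0$. There are $\kappa,c>0$ such that, with probability at least $1-e^{-cL^q}$,
\begin{equation}\label{eq:rank}
|\#\Lambda_L-\lambda L^q|\le\delta L^q,\qquad n_L(\Omega,\kappa)\ge\big(\min(\lambda,\dd(\Omega))-\delta\big)L^q .
\end{equation}
\end{theorem}

Let $PW(\Omega)$ be the space of continuous $g\in L^2(\RR^q)$ with $\hat g=0$ almost everywhere outside $\Omega$. We call $\Lambda$ a \emph{uniqueness set} for $\Omega$ if no nonzero element of $PW(\Omega)$ vanishes on it. Put
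$$
\rr(\Omega)=\lim_{\kappa\to0}\liminf_{L\to\infty}L^{-q}\,\EE\,n_L(\Omega,\kappa).
$$
The rank of $R$ is bounded by both of its dimensions, so $\rr(\Omega)\le\min(\lambda,\dd(\Omega))$.

\begin{lemma}\label{lem:dichotomy}
{\rm(a)} If $\Lambda$ is almost surely a uniqueness set for $\Omega$, then $\rr(\Omega)=\dd(\Omega)$.\\
{\rm(b)} If it is almost surely not, then $\rr(\Omega')=\lambda$ whenever $\Omega'\supset\overline\Omega$.
\end{lemma}

\begin{proof}
Let $k_x^L$ be the reproducing kernel of $\T_L(\Omega)$ at $x$. For $t>0$, put
$$
D_t^L(x;\Lambda_L)=\min_a\big\{\|k_x^L-R^*a\|_2^2+t|a|^2\big\}=\big\langle t(R^*R+t)^{-1}k_x^L,k_x^L\big\rangle,
$$
and write $D_t^L=D_t^L(0;\Lambda_L)$. Taking $a=0$ shows that $D_t^L\ls1$. Integration in $x$ and translation invariance on the torus give
\begin{equation}\label{eq:trace1}
\dim\T_L(\Omega)-\EE\,n_L(\Omega,\sqrt t)\le2\,\EE\,\mathrm{tr}\big[t(R^*R+t)^{-1}\big]=2L^q\,\EE D_t^L .
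\end{equation}
By the Schur complement formula, the diagonal entry of $(RR^*+t)^{-1}$ at $y$ is $(t+D_t^L(y;\Lambda_L\setminus\{y\}))^{-1}$. Hence \eqref{eq:mecke} gives
\begin{equation}\label{eq:trace2}
\lambda L^q-\EE\,n_L(\Omega,\sqrt t)\le2\,\EE\,\mathrm{tr}\big[t(RR^*+t)^{-1}\big]=2\lambda L^q\,\EE\frac{t}{t+D_t^L}.
\end{equation}

In case (a), the reproducing kernel $k_0$ of $PW(\Omega)$ is almost surely a limit of finite combinations of the kernels $k_y$, $y\in\Lambda$. The inner products $\langle k_x^L,k_y^L\rangle$ are Riemann sums converging to $\langle k_x,k_y\rangle$. Using the coefficients of such a combination as $a$, we find that $\lim_{t\to0}\limsup_{L}D_t^L=0$ almost surely. Since $D_t^L$ is bounded, the same holds for its expectation, and \eqref{eq:trace1} proves (a).

In case (b), almost surely some nonzero $g\in PW(\Omega)$ vanishes on $\Lambda$. Being real analytic, $g$ is nonzero almost everywhere. Thus, almost surely, $k_x$ lies outside the closed span of $\{k_y\}_{y\in\Lambda}$ for almost every $x$. By Fubini's theorem and stationarity, this holds almost surely at $x=0$. So we may choose $g$ with $g(0)=1$.

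After multiplication by a Schwartz function with sufficiently small spectrum, we may assume that $g$ is a Schwartz function with spectrum in $\Omega'$. Its periodization $g_L=\sum_{m\in\ZZ^q}g(\circ+Lm)$ belongs to $\T_L(\Omega')$. Almost surely, $g_L(0)\to1$, $\|g_L\|_2\to\|g\|_{L^2(\RR^q)}$, and $|Rg_L|\to0$. With $D_t^L$ now defined by $\Omega'$, the Cauchy--Schwarz inequality yields
$$
|g_L(0)|^2\le D_t^L\big(\|g_L\|_2^2+t^{-1}|Rg_L|^2\big).
$$
Therefore $\liminf_LD_t^L$ has, almost surely, a positive lower bound independent of $t$. Now \eqref{eq:trace2}, applied to $\Omega'$, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rank}]
Being a uniqueness set is a translation invariant event, so one of the two cases of Lemma~\ref{lem:dichotomy} occurs. If $\lambda>\dd(\Omega)$, case (b) is impossible, because we could choose $\Omega'$ with $\dd(\Omega')<\lambda$. Hence $\rr(\Omega)=\dd(\Omega)$. If $\lambda<\dd(\Omega)$, choose $\Omega''$ with closure in $\Omega$ and $\dd(\Omega'')>\lambda$. Case (a) is impossible for $\Omega''$, so $\rr(\Omega)=\lambda$.

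This proves the required bound for $\EE\,n_L$. By interlacing, $n_L$ changes by at most $1$ when a point is inserted or deleted. Given $\#\Lambda_L=m$, the points are independent and uniform, the conditional mean of $n_L$ is $1$-Lipschitz in $m$, and the bounded differences inequality applies. Together with the exponential tail bounds for $\#\Lambda_L$, this gives \eqref{eq:rank}.
\end{proof}

To pass from most singular values to the smallest one, we multiply a single almost null vector by many low frequency polynomials. The next lemma supplies them.

\begin{lemma}\label{lem:bumps}
For each $\theta>0$ there is $\varrho\ge1$ with the following property. For every $\varrho$-separated subset $X$ of the torus $Q_L$, there is a subspace $W_X\subseteq\T_L(\Omega_\theta)$ of dimension $\#X$ on which $\|p\|_\infty\ls\max_X|p|$.
\end{lemma}

\begin{proof}
Take a Schwartz function $\psi$ with spectrum in $\Omega_\theta$ and $\psi(0)=1$. Let $W_X$ consist of the functions $p=\sum_{x\in X}c_x\sum_{m\in\ZZ^q}\psi(\circ-x-Lm)$. By separation, $\|p\|_\infty\ls\max|c_x|$. If $\varrho$ is large and $L\ge\varrho$, diagonal dominance gives $\max_X|p|\ge\frac12\max|c_x|$.
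\end{proof}

For interpolation we also need Lagrange polynomials for all small subsets of the sample. Here degrees are counted in each variable separately.

\begin{lemma}\label{lem:sparse}
Consider $m$ independent uniform points of $Q_L$. Let $n\le m$ be a power of $2$, and let $v>0$. With probability at least $1-e^{-v}$, every set $Y$ of $n$ of these points has the following property. For more than half of the points $y\in Y$, there is a trigonometric polynomial $\ell_y$ of degree $\ls n^{1/q}$ such that
$$
\|\ell_y\|_\infty\le1,\qquad \ell_y=0\ \text{ on }Y\setminus\{y\},\qquad
\log\frac1{|\ell_y(y)|}\ls n^{1/q}\Big(\log\frac{4em}{n}+\frac vn\Big).
$$
The constants depend only on $q$.
\end{lemma}

\begin{proof}
For $n=1$, take $\ell_y=1$. Let $n=2^k\ge2$, put $u=8\log(4em/n)+8v/n$, and fix the indices of the points of $Y$. Halve this index set repeatedly. At level $i=1,\dots,k$ we obtain blocks of size $n2^{-i}$, arranged in pairs of siblings.

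For each block at level $i$, choose a polynomial of degree at most $d_i=\lceil(n2^{-i})^{1/q}\rceil$ and uniform norm $1$ that vanishes on the block. It exists because $(2d_i+1)^q>n2^{-i}$, and we choose it as a measurable function of the points of that block alone. Say that $y$ \emph{fails at level $i$} if the polynomial of the sibling of its block has modulus less than $\exp(-C_1d_ii^2u)$ at $y$. By \eqref{eq:remez2}, for a suitable $C_1=C_1(q)$ this has conditional probability at most $e^{-i^2u}$.

Given the points in the first block of each pair, the points in the second blocks fail independently. The probability that at least $n/(8i^2)$ of them fail is at most $2^ne^{-un/8}$. The same holds with the roles of the blocks exchanged. Hence, outside an event of probability at most $2k\,2^ne^{-un/8}\le4^ne^{-un/8}$, the number of points that fail at some level is less than $\sum_in/(4i^2)<n/2$.

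For each remaining $y$, let $\ell_y$ be the product of the polynomials of its $k$ sibling blocks. These blocks partition $Y\setminus\{y\}$, and $\sum_ii^2d_i\ls n^{1/q}$. So $\ell_y$ has the stated properties. Finally, there are at most $(em/n)^n$ index sets, and $(4em/n)^ne^{-un/8}=e^{-v}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:torus}]
We will choose a small $\delta>0$ at the end of each part. The constants denoted by $C$ or implied by $\ls$ do not depend on it.

(a) Choose $\theta>0$ with $\dd(\Omega_{r+\theta})<\lambda$, and assume \eqref{eq:rank} for $\Omega_{r+\theta}$. Let $g\in\T_L(\Omega_r)$ satisfy $|g|\le1$ on $\Lambda_L$. Let $X$ be a maximal $\varrho$-separated subset of $\{|g|>L^q\}$. For $p\in W_X$, we have $pg\in\T_L(\Omega_{r+\theta})$ and
$$
\|pg\|_2\gs\|pg\|_\infty\gs L^q\|p\|_\infty,\qquad |R(pg)|\ls L^{q/2}\|p\|_\infty .
$$
For large $L$, the operator $R$ therefore has norm less than $\kappa$ on a subspace of dimension $\#X$. It follows that
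$$
\#X\le\dim\T_L(\Omega_{r+\theta})-n_L(\Omega_{r+\theta},\kappa)\le2\delta L^q .
$$
By the maximality of $X$, the set $\{|g|>L^q\}$ has measure $\ls\delta L^q$. Since $g$ has degree $\ls L$, \eqref{eq:remez1} gives $\|g\|_\infty\le L^q\exp(C\delta^{1/q}L)$. For small $\delta$, this proves (a).

(b) Choose $\theta\in(0,r)$ with $\dd(\Omega_{r-\theta})>\lambda$, and assume \eqref{eq:rank} for $\Omega_{r-\theta}$. By duality, it suffices to show that $\max_y|a_y|\le e^{\epsilon L}$ for every vector $a$ such that
\begin{equation}\label{eq:dual}
\Big|\sum_{y\in\Lambda_L}a_yh(y)\Big|\le\|h\|_\infty,\qquad h\in\T_L(\Omega_r).
\end{equation}

We first show that $Y_0=\{y:|a_y|>L\}$ is small. Let $X$ be a maximal $\varrho$-separated subset of $Y_0$. For $p\in W_X$, the vector $(p(y)a_y)_y$ has norm $\gs L\|p\|_\infty$. On the other hand, \eqref{eq:dual} gives
$$
\Big|\sum_yp(y)a_yh(y)\Big|\ls\|p\|_\infty\|h\|_2,\qquad h\in\T_L(\Omega_{r-\theta}).
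$$
So the transpose of $R$ has norm less than $\kappa$ on a subspace of dimension $\#X$, and $\#X\le\#\Lambda_L-n_L(\Omega_{r-\theta},\kappa)\le2\delta L^q$.

Divide $Q_L$ into equal cubic cells of side between $1$ and $2$. Then $Y_0$ lies in a union of at most $C\delta L^q$ cells. There are at most $\exp(C\delta\log(1/\delta)L^q)$ such unions. By Markov's inequality for the exponential of a Poisson variable, each of them contains more than $\sqrt\delta L^q$ points with probability at most $\exp((C\delta-\sqrt\delta)L^q)$. Thus, for small $\delta$, outside an event of probability $e^{-cL^q}$ we have $\#Y_0\le\sqrt\delta L^q$ for all $a$ satisfying \eqref{eq:dual}.

We now remove the exceptional points, half of them at a time. Condition on $m=\#\Lambda_L$, which we may assume to lie in $[\lambda L^q/2,2\lambda L^q]$. Let $n_0$ be the power of $2$ in $[\sqrt\delta L^q,2\sqrt\delta L^q)$. Apply Lemma~\ref{lem:sparse} with $v=\delta L$ and $n=n_0,n_0/2,\dots,1$. The total probability of failure is $\ls e^{-\delta L}\log L$. For small $\delta$, all the polynomials $\ell_y$ belong to $\T_L(\Omega_r)$.

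Suppose that $|a_y|\le A$ outside a set $Y$ of $n$ points, where $A\ge1$. Taking $h=\ell_y$ in \eqref{eq:dual} gives $|a_y\ell_y(y)|\le1+mA\le2mA$ for more than half of the points of $Y$. This is a new bound for $|a_y|$ outside fewer than $n/2$ points. We enlarge this set to $n/2$ points and repeat. Starting with $A=L$ and $n=n_0$, and ending with $n=1$, we obtain
$$
\log\max_y|a_y|\le C\sum_{n=2^k\le n_0}\Big(\log L+n^{1/q}\log\frac{4em}n+\delta L\,n^{1/q-1}\Big)
\ls(\log L)^2+\delta^{1/(2q)}\log(1/\delta)\,L+\delta L .
$$
The last series is geometric because $q\ge2$. A sufficiently small $\delta$ completes the proof.
\end{proof}

The lower bound \eqref{eq:lower} will come from a polynomial that vanishes on the sample and still correlates with the constant function.

\begin{lemma}\label{lem:annihilator}
Let $\lambda<\dd(\Omega_r)$. There is $C_0=C_0(q,r,\lambda)$ such that, with probability at least $1-e^{-cL^q}$, some $g\in\T_L(\Omega_r)$ satisfies
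$$
g=0\ \text{ on }\Lambda_L,\qquad L^{-q}\int_{Q_L}g=1,\qquad L^{-q}\int_{Q_L}|g|^2\le C_0 .
$$
\end{lemma}

\begin{proof}
Choose $\theta>0$ so that $\Omega=\{\theta<|\xi|<r-\theta\}$ has $\dd(\Omega)>\lambda$, and let $d=\dim\T_L(\Omega_\theta)$. Apply Theorem~\ref{theo:rank} to $\Omega$ with a small $\delta$. With the stated probability, $\#\Lambda_L\le2\lambda L^q$, and there is a subspace $Z\subseteq\ell^2(\Lambda_L)$ of codimension at most $d/4$ whose elements have the form $z=Rh$, with $h\in\T_L(\Omega)$ and $\|h\|_2\le|z|/\kappa$.

On $\T_L(\Omega_\theta)$, the squared Hilbert--Schmidt norm of $R$ is $d\,\#\Lambda_L/L^q\le2\lambda d$. So $|Rp|^2\le8\lambda\|p\|_2^2$ on a subspace of codimension at most $d/4$. Hence there is a subspace $W\subseteq\T_L(\Omega_\theta)$ of dimension at least $d/2$ on which this inequality holds and $Rp\in Z$.

For $p\in W$, choose $h$ as above with $Rh=Rp$. Then $p-h$ vanishes on $\Lambda_L$, $h\perp p$, and $\|p-h\|_2^2\le C_2\|p\|_2^2$, where $C_2=1+8\lambda/\kappa^2$. Let $\Pi$ be the orthogonal projection onto the elements of $\T_L(\Omega_{r-\theta})$ that vanish on $\Lambda_L$. Since $\langle p,p-h\rangle=\|p\|_2^2$, we have $\|\Pi p\|_2^2\ge\|p\|_2^2/C_2$ on $W$.

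Taking the trace over $\T_L(\Omega_\theta)$, we find a frequency $\xi\in\Omega_\theta$ with $\|\Pi e_\xi\|_2^2\ge L^q/(2C_2)$. The polynomial $g=L^q\,e_{-\xi}\,\Pi e_\xi/\|\Pi e_\xi\|_2^2$ has the required properties, with $C_0=2C_2$.
\end{proof}

We now turn to the kernel and the manifold.

\begin{proof}[Proof of Proposition~\ref{prop:symbol}]
Extend $h(t)=H(\sqrt t)$ to a smooth compactly supported function on $\RR$. Fourier inversion for $e^th(t)$ gives $h(t)=\int k(s)e^{-\zeta t}ds$, where $\zeta=1+is$ and $k$ is a Schwartz function. Put $\varepsilon=N^{-2}$. We apply \eqref{eq:mehler} with $w=e^{-2\varepsilon\zeta}$ and take the Fourier transform of the resulting Gaussians. This gives
$$
\hat\phi_N(\xi)=\int k(s)\Big(\frac2{1+w}\Big)^{q/2}\exp\Big(-\frac{|\xi|^2}2\,\frac{\tanh(\varepsilon\zeta)}{\varepsilon}\Big)ds .
$$
We have $|1+w|\gs\varepsilon$ and $\mathrm{Re}\tanh(\varepsilon\zeta)=(1-|w|^2)/|1+w|^2\gs\varepsilon$. So each Schwartz seminorm of the factor multiplying $k(s)$ is bounded by a power of $N$, and the range $|s|>N^{1/2}$ contributes $O(N^{-S})$ for every $S$.

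For $|s|\le N^{1/2}$, the real part of $\varepsilon^{-1}\tanh(\varepsilon\zeta)$ is at least $1/2$, and the same is true for all smaller $\varepsilon$. Taylor's formula in $\varepsilon$ expresses this factor as
$$
\sum_{j<J}(\varepsilon\zeta)^jp_j(\zeta|\xi|^2)\,e^{-\zeta|\xi|^2/2},
$$
with polynomials $p_j$, $p_0=1$, and a remainder $O(\varepsilon^J|\zeta|^C)$ in each seminorm. Finally, $\int k(s)\zeta^le^{-\zeta t}ds=(-1)^lh^{(l)}(t)$. The term $j=0$ gives $h(|\xi|^2/2)$. The other terms contain only derivatives of $h$ of positive order, which vanish for $t\ge0$ outside $[1/4,1]$.
\end{proof}

The function $\rho^2$ is smooth near the diagonal of $\XX\times\XX$, and $\rho$ is locally comparable to the intrinsic distance. In normal coordinates of $\XX$ at a point $x_0$, Taylor's formula gives
\begin{equation}\label{eq:metric}
\rho(x,y)=|\mathbf{A}(x,y)(y-x)|,\qquad d\mu^*(y)=\det\mathbf{A}(y,y)\,dy,\qquad \mathbf{A}(0,0)=I,
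\end{equation}
where $\mathbf{A}$ is a smooth positive definite matrix function. The size of the chart and the bounds on $\mathbf{A}$ are uniform in $x_0$.

\begin{proof}[Proof of Proposition~\ref{prop:jackson}]
Use normal coordinates at $x$. By \eqref{eq:loc}, we may insert a fixed smooth cut-off in the integral. The substitution $z=N\mathbf{A}(0,y)y$ then gives
$$
\sigma_N(f)(x)=\int\phi_N(z)F(z/N)\,dz+O(N^{-\gamma}\|f\|_\infty),
$$
where $F(0)=f(x)$ and $\|F\|_{C^\gamma}\ls\|f\|_{C^\gamma}$. By Proposition~\ref{prop:symbol}, the integral of $\phi_N$ is $1$ and its higher moments are $0$, up to $O(N^{-S})$ for every $S$. Taylor's formula for $F$ finishes the proof.
\end{proof}

The next lemma inverts $\sigma_N$ inside its frequency band. It is the usual parametrix construction of semiclassical analysis \cite{zworski}, and it is the only place where the positivity of $H$ is needed.

\begin{lemma}\label{lem:inverse}
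Let $r<\sqrt2$, and let $S\ge1$ be an integer. Let $\chi$ be smooth and supported in a ball about $0$ in normal coordinates at $x_0$, whose radius is sufficiently small in terms of $r$. There is a smooth function $c_N(x,\xi)=\sum_{j<S}N^{-j}c^{[j]}(x,\xi)$, vanishing for $x$ outside the support of $\chi$, such that $G_\xi(x)=e^{iN\xi\cdot x}c_N(x,\xi)$ satisfies
$$
\sigma_N(G_\xi)(x)=e^{iN\xi\cdot x}\chi(x)+O(N^{-S}),
$$
uniformly for $x,x_0\in\XX$ and $|\xi|\le r$. Moreover, $c^{[0]}(x,\xi)=\chi(x)/b_0(\mathbf{A}(x,x)^{-1}\xi)$.
\end{lemma}

\begin{proof}
Points $x$ outside a slightly larger ball are covered by \eqref{eq:loc}. For the others, let $c$ be smooth with support in that of $\chi$, and write $y=x+z/N$. By \eqref{eq:metric},
$$
e^{-iN\xi\cdot x}\sigma_N(e_{N\xi}\,c)(x)=\int\phi_N(\mathbf{A}(x,y)z)\,e^{i\xi\cdot z}c(y)\det\mathbf{A}(y,y)\,dz .
$$
Proposition~\ref{prop:symbol} and Taylor's formula in $1/N$ turn the right side into $\sum_{j<S}N^{-j}\mathcal{L}_jc(x)+O(N^{-S})$. The $\mathcal{L}_j$ are differential operators in $x$ with coefficients smooth in $(x,\xi)$. The operator $\mathcal{L}_0$ is multiplication by $b_0(\mathbf{A}(x,x)^{-1}\xi)$, which has a positive lower bound when the ball is small. We take $c^{[0]}=\mathcal{L}_0^{-1}\chi$ and $c^{[j]}=-\mathcal{L}_0^{-1}\sum_{i=1}^j\mathcal{L}_ic^{[j-i]}$.
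\end{proof}

Two further devices connect the manifold with the flat model.

\emph{Comparison with a Poisson process.} Multiply the normal coordinates at $x_0$ by $N$, and let $\C_L$ be the set of magnified centers in $Q_L$. Suppose that $L/N$ is at most a small constant. If $\alpha f_0(x_0)<\lambda$, we can couple $\C$ and $\Lambda$ so that $\C_L\subseteq\Lambda_L$ outside an event of probability $e^{-cN^q}$. Indeed, replace $M$ by a Poisson variable with mean $\alpha'N^q$, where $\alpha'$ is slightly larger than $\alpha$. The magnified sample is then a Poisson process with intensity below $\lambda$ on $Q_L$, and we add independent points. If $\alpha f_0(x_0)>\lambda$, we obtain $\Lambda_L\subseteq\C_L$ in the same way, by taking $\alpha'<\alpha$ and thinning. The constants are uniform on compact sets of $x_0$ where the strict inequality holds.

\emph{A band limited window.} Given $\theta>0$, put
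\begin{equation}\label{eq:window}
w(u)=\prod_{i=1}^q\Big(\frac{\sin(6u_i/L)}{6u_i/L}\Big)^n,\qquad n=\Big\lfloor\frac{\theta L}{6\sqrt q}\Big\rfloor .
\end{equation}
This is the Fourier transform of a probability measure on $\overline{\Omega_\theta}$. We have $w(0)=1$, $|w|\le1$, and $w(u)\ge1/2$ for $|u|\le1$. Also,
\begin{equation}\label{eq:windowtail}
|w(u)|\le3^{-n}\big(2\max_i|u_i|/L\big)^{-n}\le3^{-n},\qquad u\notin Q_L .
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $K$ be as in Theorem~\ref{theo:above}, $0<\epsilon<1$, and $S>0$. With overwhelming probability, the following holds. For every finite signed measure $\nu$ on $\XX$, with total variation $\|\nu\|$, the function $F=\int\Phi_N(\circ,z)\,d\nu(z)$ satisfies
\begin{equation}\label{eq:sampling}
|F(x)|\le N^\epsilon\max\{|F(y_j)|:\rho(x,y_j)\le N^{\epsilon-1}\}+N^{-S}\|\nu\|,\qquad x\in K .
\end{equation}
\end{lemma}

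\begin{proof}
We may assume that $\|\nu\|=1$. Choose $\theta>0$, $r=\sqrt2+2\theta$, and $\lambda$ so that $\dd(\Omega_r)<\lambda<\min_K\alpha f_0$. Fix $x_0\in K$ and use normal coordinates there. We claim that there is a function $\tilde F$ with spectrum in $\Omega_{\sqrt2+\theta}$ such that
\begin{equation}\label{eq:flatten}
|F(u/N)-\tilde F(u)|\ls N^{-S-2}\quad(|u|\le N^{1/4}),\qquad |\tilde F(u)|\ls N^q(1+|u|)^J\quad(u\in\RR^q),
\end{equation}
where $J$ depends only on $S$ and $q$.

By \eqref{eq:loc}, we may discard the points $z$ with $\rho(x_0,z)>N^{-1/2}$. For the other $z$, put $\Theta_z(y)=\mathbf{A}(z,y)(y-z)$. Proposition~\ref{prop:symbol} gives
$$
\Phi_N(u/N,z)=\frac{N^q}{(2\pi)^q}\int_{|\xi|\le\sqrt2}\hat\phi_N(\xi)\exp\big(iN\xi\cdot\Theta_z(u/N)\big)\,d\xi+O(N^{-S-2}).
$$
Write $N\Theta_z(u/N)=N\Theta_z(0)+T_zu+E_z(u)$, where $T_z=I+O(N^{-1/2})$ and $E_z(u)=O(|u|^2/N)$. Expand $E_z$ and the exponential function by Taylor's formula. For $|u|\le N^{1/4}$, this approximates $\exp(i\xi\cdot E_z(u))$ to within $O(N^{-S-q-2})$ by a polynomial in $u$ with fixed degree $J$ and bounded coefficients. Polynomial factors do not enlarge the spectrum, and $|T_z^T\xi|\le\sqrt2+o(1)$. Integration in $\xi$ and $z$ proves \eqref{eq:flatten}.

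Let $L=A\log N$, and let $g$ be the periodization of $\tilde Fw$. Then $g\in\T_L(\Omega_r)$. By \eqref{eq:windowtail}, $|g-\tilde Fw|\ls N^qL^J3^{-n}$ on $Q_L$. We fix $A$ so large that this is $O(N^{-S-2})$. Now apply Theorem~\ref{theo:torus}(a), with $\epsilon/A$ in place of $\epsilon$, and the coupling $\Lambda_L\subseteq\C_L$. We obtain
$$
|F(x_0)|\le N^\epsilon\max_{u\in\C_L}|F(u/N)|+O(N^{-S-1})
$$
for all $\nu$, outside an event of probability $\ls\exp(-c(\log N)^q)$. Since $q\ge2$, this probability is smaller than every power of $N$. We may therefore take a union bound over an $N^{-S-q-2}$-net of points $x_0\in K$. The Lipschitz bound on $\Phi_N$ then gives \eqref{eq:sampling} on all of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:above}]
Take a compact neighborhood $K'$ of $K$ on which $\alpha f_0>\lambda^*$. Let $\chi$ be smooth, supported in $K'$, and equal to $1$ on $K$. Assume \eqref{eq:sampling} on $K'$, with $S=\gamma+B$ and an exponent $\epsilon'<\min(1,B,\epsilon/(q+1))$.

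(a) For every $\nu$ and the corresponding $F$, the symmetry of $\Phi_N$ gives
$$
\int\sigma_N(\chi f)\,d\nu=\int\chi fF\,d\mu^*\le\|\chi f\|_1\big(N^{\epsilon'}\max_j|F(y_j)|+N^{-S}\|\nu\|\big).
$$
The right side is the support function, evaluated at $\nu$, of the closed convex set
$$
\Big\{\sum_ja_j\Phi_N(\circ,y_j)+e:\ \sum_j|a_j|\le N^{\epsilon'}\|\chi f\|_1,\ \|e\|_\infty\le N^{-S}\|\chi f\|_1\Big\}\subset C(\XX).
$$
By the Hahn--Banach theorem, $\sigma_N(\chi f)$ belongs to this set. Proposition~\ref{prop:jackson} now gives \eqref{eq:rate}.

(b) Let $P$ be as in (a), and put $F=P_E-P$. By the minimality of $P_E$, the vector $(F(y_j))_j$ has $\ell^p$ norm $\ls M^{1/p}N^{-\gamma}\ls N^{q/p-\gamma}$. Moreover, $F$ is generated by a measure with $\|\nu\|\le2N^B$. So \eqref{eq:sampling} gives $\|F\|_\infty\ls N^{\epsilon'+q/p-\gamma}$. A ball of radius $N^{\epsilon'-1}$ has measure $\ls N^{q(\epsilon'-1)}$. Taking $L^p$ norms in \eqref{eq:sampling} therefore yields
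$$
\|F\|_p\ls N^{\epsilon'}N^{q(\epsilon'-1)/p}N^{q/p-\gamma}+N^{-\gamma}\ls N^{\epsilon-\gamma}.
$$
Together with \eqref{eq:rate}, these estimates prove \eqref{eq:erm}.
\end{proof}

For Theorem~\ref{theo:below}(b), we must rule out very large coefficients.

\begin{lemma}\label{lem:coefficients}
Suppose that $\alpha\max_\XX f_0<\lambda^*$, and let $S>0$. There is $B$ such that, with probability $1-O(N^{-S})$,
$$
\sum_j|a_j|\le N^B\Big\|\sum_ja_j\Phi_N(\circ,y_j)\Big\|_2\qquad\text{for all }a\in\RR^M .
$$
\end{lemma}

\begin{proof}
Choose $\lambda,r,\theta$ with $\alpha\max f_0<\lambda<\dd(\Omega_r)$ and $r+\theta<\sqrt2$. Put $\epsilon=\theta/(12\sqrt q)$, so that $e^{\epsilon L}3^{-n}\ls e^{-\epsilon L}$ for the integer $n$ in \eqref{eq:window}. Let $c$ be the constant of Theorem~\ref{theo:torus}(b). Take $L=A\log N$, with $A$ so large that $e^{-\epsilon L}\le N^{-q-1}$ and $e^{-cL}\le N^{-S-q}$.

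Choose $O(N^q)$ points $x_0$ such that the intrinsic balls of radius $1/N$ about them cover $\XX$. With probability $1-O(N^{-S})$, both the inclusion $\C_L\subseteq\Lambda_L$ and the conclusion of Theorem~\ref{theo:torus}(b) hold at each $x_0$.

Fix $j$, choose $x_0$ whose ball contains $y_j$, and let $g$ be the Lagrange polynomial of the magnified point $u_j=Ny_j$. The function $h=gw/w(u_j)$ equals $1$ at $u_j$, vanishes at the other points of $\C_L$, and is $O(N^{-q-1})$ outside $Q_L$. It has the form $h=\int e_\xi\,d\omega(\xi)$, where $\omega$ is a measure on $\overline{\Omega_{r+\theta}}$ with $\|\omega\|\ls L^{q/2}e^{\epsilon L}\le N^{C}$.

Apply Lemma~\ref{lem:inverse}, to a sufficiently high order, with a fixed $\chi$ equal to $1$ near $0$. The function $G_j=\int G_\xi\,d\omega(\xi)$ satisfies
$$
\|G_j\|_\infty\ls N^C,\qquad \sigma_N(G_j)(y_i)=\delta_{ij}+O(N^{-q-1}).
$$
For $P=\sum_ia_i\Phi_N(\circ,y_i)$, we have $\int PG_j\,d\mu^*=\sum_ia_i\sigma_N(G_j)(y_i)$. Hence $|a_j|\ls N^C\|P\|_2+N^{-q-1}\sum_i|a_i|$. We sum over $j$ and absorb the last term, using $M\ls N^q$.
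\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:below}]
(a) Choose $\lambda$ and $r<\sqrt2$ with $\lambda_0<\lambda<\dd(\Omega_r)$, and let $C_0$ be as in Lemma~\ref{lem:annihilator}. Fix a real $\chi_0\in C_c^\infty((-1/2,1/2)^q)$ with $\int_{Q_1}|1-\chi_0|^2\le1/(4C_0)$. These choices depend only on $q$ and $\lambda_0$.

We first consider a constant target on a small cube. Let $x_0\in U$, and let $Q\subset U$ be the cube of a small fixed side $\ell$ about $x_0$ in normal coordinates. Put $L=\ell N$ and $\chi(x)=\chi_0(x/\ell)$. With overwhelming probability, $\C_L\subseteq\Lambda_L$ and Lemma~\ref{lem:annihilator} provides a polynomial $g=\sum_\xi g_\xi e_\xi$. Note that $\sum|g_\xi|^2\le C_0$, and so $\sum|g_\xi|\ls N^{q/2}$. Apply Lemma~\ref{lem:inverse} to a sufficiently high order, and put $G=\sum_\xi g_\xi G_\xi$. Then $G$ is supported in $Q$, and
\begin{equation}\label{eq:witness}
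\sigma_N(G)(x)=\chi(x)g(Nx)+O(N^{-B-1}).
\end{equation}
The main term vanishes at every center. Therefore
\begin{equation}\label{eq:orth}
\int PG\,d\mu^*=O(1/N)\qquad\text{uniformly for }P\in\V_B(\C).
\end{equation}

To bound $G$, expand $c_N(\ell x,\xi)=\sum_{m\in\ZZ^q}\beta_m(\xi)e^{2\pi im\cdot x}$ on $Q_1$. The functions $e^{iN\xi\cdot x}$ are orthogonal on $Q$ for Lebesgue measure. Hence
$$
\Big(\ell^{-q}\int_Q|G|^2dx\Big)^{1/2}\le C_0^{1/2}\sum_m\sup_{|\xi|\le r}|\beta_m(\xi)|\le C(q)\,C_0^{1/2}\sup_{|\xi|\le r}\|c_N(\ell\,\circ,\xi)\|_{C^{q+1}} .
$$
As $N\to\infty$ and then $\ell\to0$, the function $c_N(\ell\,\circ,\xi)$ tends to $\chi_0/b_0(\xi)$ with all its derivatives, uniformly in $\xi$. So for small $\ell$ and large $N$ we have $\|G\|_2^2\le C_3\ell^q$, where $C_3$ depends only on $q$, $H$, and $\lambda_0$.

By symmetry and Proposition~\ref{prop:jackson},
$$
\int\sigma_N(G)\,d\mu^*=\int G\,\sigma_N(1)\,d\mu^*=\int G\,d\mu^*+o(1).
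$$
The choice of $\chi_0$ and the Cauchy--Schwarz inequality give $|\int_Q\chi(x)g(Nx)\,dx|\ge\ell^q/2$. Since $d\mu^*=(1+O(\ell))\,dx$ on $Q$, \eqref{eq:witness} implies that $|\int G\,d\mu^*|\ge\ell^q/3$ for small $\ell$ and large $N$. For a fixed real $t$, \eqref{eq:orth} now yields
$$
|t|\,\ell^q/3-O(1/N)\le\Big|\int_Q(t-P)G\,d\mu^*\Big|\le(C_3\ell^q)^{1/2}\Big(\int_Q|t-P|^2d\mu^*\Big)^{1/2}.
$$
For small $\ell$, the density $f_0$ varies by at most a factor $2$ on $Q$. We conclude that, with overwhelming probability,
\begin{equation}\label{eq:cube}
\int_Q|t-P|^2d\tau\ge c_1^2\,t^2\tau(Q),\qquad P\in\V_B(\C),
\end{equation}
where $c_1\in(0,1]$ depends only on $q$, $H$, and $\lambda_0$.

For a general $f$, let $\|\circ\|$ denote the norm of $L^2(U,\tau)$; we may assume that $\|f\|>0$. Approximate $f$ by a continuous function and apply the Vitali covering theorem. This gives finitely many disjoint cubes as above and a function $f_1$, constant on each cube and zero elsewhere, with $\|f-f_1\|\le c_1\|f\|/4$. Adding the inequalities \eqref{eq:cube}, we get $\|f_1-P\|\ge c_1\|f_1\|$, and hence $\|f-P\|\ge c_1\|f\|/2$. This is \eqref{eq:lower} with $c_*=c_1^2/4$.

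(b) It suffices to treat the minimizer $P_T(f)$. It is an orthogonal projection in $L^2(\tau)$ and $f_0$ is bounded below, so $\|P_T(f)\|_2\ls\|f\|_2$. Given $S$, Lemma~\ref{lem:coefficients} provides $B$ such that $P_T(f)\in\V_{B+1}(\C)$ with probability $1-O(N^{-S})$. Part (a) applies, and its constant $c_*$ does not depend on $B$.
\end{proof}

\section{Conclusions}

For random centers on a smooth closed submanifold of dimension $q\ge2$, and a filter positive on $[0,1)$, we have replaced the heuristic of \cite{mmg} for choosing $N$ by an exact asymptotic criterion. With polynomially bounded coefficients, approximation has the optimal order where $Mf_0/N^q$ stays above $\lambda^*$, and it fails where this ratio stays below $\lambda^*$. For uniform sampling, the criterion holds without any restriction on the coefficients. The constant depends only on $q$, so the geodesic distance of a Grassmann manifold gives the same threshold as the Euclidean distance.

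Several cases are not covered. We have not treated the critical density itself, curves, or noisy labels. Our bound for empirical risk minimization requires the constraint on the coefficients. The unconstrained problem also remains open when $\alpha f_0$ lies above $\lambda^*$ on one part of the manifold and below it on another.

\end{document}
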